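# Approximation Bounds for Mixture Networks with Bounded Experts: The Tail of the Gate Decides the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture network averages $n$ constants, the experts, with weights proportional to $\phi(a_k\cdot x+b_k)$. If the experts may be arbitrarily large, both the logistic and the arctangent gate approximate $r$-smooth functions of $d$ variables at the rate $n^{-r/d}$. We ask what happens when the experts must stay comparable in size to the target. For $d\ge2$ and the uniform norm, the answer depends on the extreme value type of the lower tail of $\phi$. Gumbel gates, such as the logistic, keep the rate $n^{-r/d}$. Weibull gates, such as the ramp and the ReLU, have the order $n^{-r/(d+1)}$ for $r\le1$, up to logarithms. Fréchet gates, such as the arctangent, have the exact order $(\ln n\,\ln\ln n)^{-r/2}$ for $r<(d+1)/2$, and this smoothness threshold is sharp. The lower bounds place no restriction on $a_k$ and $b_k$.

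**Key words:** Mixture of Experts, Gating Functions, Lower Bounds, Extreme Value Types.

## 1 Introduction

Approximation bounds for feedforward networks are largely insensitive to the choice of a smooth activation function. Mhaskar [15] obtained the rate $n^{-r/d}$ using only the derivatives of the activation near one point. Zeevi, Meir and Maiorov [20] proved the same rate for mixtures of experts on compact domains. Maiorov and Meir [9] treated both architectures on $\mathbb R^d$ and again obtained identical bounds. They noted that their mixture argument covers only a narrow family of gates.

The mixtures built in [9] do not behave like a collection of local experts. Since the logistic function satisfies $\phi(t)+\phi(-t)=1$, the denominator used there ([9], eqs. (27) and (29)) is identically $1/2$. The approximation comes from difference quotients in the numerator, whose coefficients blow up as the step tends to zero. The same symmetry turns any arctangent network into a mixture with twice as many units, so arctangent mixtures also attain $n^{-r/d}$. In the probabilistic model that motivates the architecture, however, each expert is a mean value of the response, and a bounded response forces bounded experts. We therefore ask: *which gates retain their approximation power when the experts are bounded?*

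For exponential gates much is known. Density is proved in [17], and rates with generalized linear or polynomial experts in [8] and [14]. He *et al.* [7] recently obtained the rate $n^{-1/d}$ for Lipschitz functions with bounded constant experts and top-$K$ softmax routing. Gates have also been compared with respect to parameter estimation [16]. We know of no earlier bound that separates standard sigmoidal gates by their approximation rates.

We show that there are three regimes. Read as a distribution function, each of the usual sigmoidal gates belongs to one of the three domains of attraction for minima [5]. For Lipschitz targets, the number of bounded experts needed for accuracy $\epsilon$ is as follows.

| Lower tail | Examples | Number of experts |
|---|---|---|
| Gumbel | logistic, probit | $O(\epsilon^{-d})$ |
| Weibull | ramp, ReLU | $\epsilon^{-(d+1)}$, up to logarithms |
| Fréchet | arctangent, softsign | $\exp\big(\Theta(\epsilon^{-2}/\ln(1/\epsilon))\big)$ |

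The first row is the expected baseline. The other two are the contribution of this paper.

Both lower bounds come from a study of the denominator. Every monotone gate is a positive combination of indicators of half-spaces. Near a point where the denominator is maximal on a ball, the half-spaces that matter are almost tangent to that ball. They can follow a tangential oscillation of wavelength $h$ only if the denominator doubles over a distance of about $h^2$. A Fréchet gate can produce such growth only by repeating units. A Weibull gate can produce it, but each unit then serves a region of volume only about $h^{d+1}$. Working near a maximum point at a well-chosen radius is an idea borrowed from Wiman–Valiron theory [6].

Section 2 gives the definitions and treats Gumbel gates. Sections 3 and 4 treat Fréchet and Weibull gates, and Section 5 is a discussion. The lemmas are proved in the appendices.

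Throughout, $d\ge2$, $r>0$ and $M>1$ are fixed, and bounds in $n$ are asserted for all sufficiently large $n$. The positive constants $c$ and $C$ may change from line to line and depend only on $d,r,M$ and $\phi$. Numbered constants keep their values.

## 2 Approximation by Mixtures with Gumbel Gates

### 2.1 Mixtures with bounded experts

Let $B$ be the closed unit ball of $\mathbb R^d$ and $\|\cdot\|_B$ the uniform norm on it. The class $W^r$ consists of the functions on $\mathbb R^d$ whose derivatives of order less than $r$ are bounded by 1, and whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r+1-\lceil r\rceil$ and constant 1. In particular $|f|\le1$ for $f\in W^r$.

A *gate* is a continuous non-decreasing function $\phi:\mathbb R\to[0,\infty)$, not identically zero, with $\phi(-\infty)=0$. It is *sigmoidal* if $\phi(+\infty)=1$. Let $\mathcal G_n(M)$ consist of the functions

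$$g=\frac ND,\qquad N=\sum_k c_k\phi_k,\quad D=\sum_k\phi_k,\quad \phi_k(x)=\phi(a_k\cdot x+b_k),\quad |c_k|\le M,\tag{1}$$

with at most $n$ terms and $D>0$ on $B$. We study

$$E_n=\sup_{f\in W^r}\ \inf_{g\in\mathcal G_n(M)}\|f-g\|_B .$$

We write $E_n^*$ for the same quantity when *prior weights* are allowed, that is, when $\phi_k(x)=\lambda_k\phi(a_k\cdot x+b_k)$ with arbitrary $\lambda_k>0$. Clearly $E_n^*\le E_n$.

**Definition 2.1** *A gate is of type*

* **(G)** *if $\phi(t_j+s_jt)/\phi(t_j)\to e^t$ for all $t$, for some sequences $t_j\in\mathbb R$ and $s_j>0$;*
* **(W)** *if, after a shift of the argument, $\phi(0)=0$ and $0<\phi(2t)\le C\phi(t)$ for $t>0$;*
* **(F)** *if it is sigmoidal and $0<\phi(-t)\le C\phi(-2t)$ for $t>0$.*

By Gnedenko's characterizations [5], a continuous distribution function in the Gumbel, Weibull or Fréchet domain of attraction for minima is of type (G), (W) or (F), respectively. Type (G) also contains $e^t$, which gives the softmax, and type (W) contains all positive powers of the ReLU.

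We will often perturb the weights of an average. Let $w_k,w'_k\ge0$ have positive sums, and let $g,g'$ be the corresponding averages of numbers $|c_k|\le M$. Since $\sum(g'-c_k)w'_k=0$,

$$|g'-g|=\frac{\left|\sum(g'-c_k)(w_k-w_k')\right|}{\sum w_k}\le 2M\,\frac{\sum|w_k-w'_k|}{\sum w_k}.\tag{2}$$

The same holds with integrals in place of sums.

### 2.2 Approximating smooth functions by exponential mixtures

The next lemma is a form of Gaussian quasi-interpolation (compare [13]). Its bound on the exponents will be needed in Section 3.

**Lemma 2.1** *Let $f\in W^r$ and let $\Omega$ be large. There are at most $C\Omega^d$ affine functions $\ell_p$ and numbers $|c_p|\le M$ such that*

$$\|\ell_p\|_B\le \frac{C\Omega^2}{\ln\Omega},\qquad \Big\|f-\frac{\sum c_pe^{\ell_p}}{\sum e^{\ell_p}}\Big\|_B\le C\Omega^{-r}.$$

**Theorem 2.1** *If $\phi$ is of type (G), then $E_n\le Cn^{-r/d}$ for every $r>0$.*

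PROOF By monotonicity, the convergence in (G) is uniform on compact sets. Apply Lemma 2.1 with $\Omega=cn^{1/d}$, replace $e^{\ell_p}$ by $\phi(t_j+s_j\ell_p)/\phi(t_j)$ with $j$ large, and use (2). The common factor $\phi(t_j)$ cancels. □

For the logistic gate this is sharp up to a logarithm, by the counting argument of [2] and [10]. At a grid point $h\nu\in B$, $\nu\in\mathbb Z_+^d$, the sign of $g$ is that of a polynomial of degree at most $Cn/h$ in the $(d+2)n$ variables $c_k,e^{-b_k},e^{-ha_{ki}}$. If $E_n<ch^r$, approximating sums of disjoint bumps produces every sign pattern on the grid. Warren's bound [19] then gives $h^{-d}\le Cn\ln(n/h)$, whence $E_n\ge c(n\ln n)^{-r/d}$.

## 3 Approximation by Mixtures with Fréchet Gates

**Theorem 3.1** *If $\phi$ is of type (F) and $0<r<(d+1)/2$, then*

$$c\,(\ln n\,\ln\ln n)^{-r/2}\le E_n\le C\,(\ln n\,\ln\ln n)^{-r/2}.$$

*The upper bound holds for every sigmoidal gate and every $r>0$.*

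The lower bound rests on four lemmas, proved in Appendix A. They hold for every gate and every number of units, with or without prior weights.

### 3.1 The growth of the denominator

Let $r<(d+1)/2$ and fix $\beta$ with $2r/(d+1)<\beta<1$. Let $h>0$ be sufficiently small in terms of $d,r,M$, and put $K=\lceil h^{-\beta}\rceil$.

By a theorem of Matoušek [12], any $s$ points in $\mathbb R^d$ can be given signs so that the sum of the signs in every half-space has modulus at most $Cs^{1/2-1/(2d)}$. Apply this to $\{1,\dots,K\}^d$ and extend periodically. We obtain $\chi:\mathbb Z^d\to\{\pm1\}$ such that

$$\Big|\sum_{\nu\in Q\cap H}\chi(\nu)\Big|\le CK^{(d-1)/2}\tag{3}$$

for every half-space $H$ and every *block* $Q=Kj+\{1,\dots,K\}^d$, $j\in\mathbb Z^d$.

**Lemma 3.1** *There is $f\in W^r$ such that, with $\varepsilon=ch^r$,*

1. *$f(h\nu)=\varepsilon\chi(\nu)$ for $\nu\in\mathbb Z^d$;*
2. *$|f|\le C_1\varepsilon$ and $|\nabla f|\le C_1\varepsilon/h$;*
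3. *the oscillation of $f$ on every segment of length $h$ is at least $3\varepsilon$.*

In the next three lemmas, $g=N/D$ is a mixture with $|c_k|\le M$ that satisfies

$$\|f-g\|_B\le\varepsilon/2\tag{4}$$

for this $f$. Put

$$q=\lceil\log_2(64M/\varepsilon)\rceil,\qquad P=2^q,\qquad m(z,\rho)=\max_{|x-z|\le\rho}D(x).$$

Thus $q$ is of order $\ln(1/h)$. The function $m$ is continuous, and non-decreasing in $\rho$. We first show that the denominator has no large plateau.

**Lemma 3.2** *If $|z|+\rho+\tau\le3/4$ and $m(z,\rho+\tau)\le Pm(z,\rho)$, then $\tau\le Cqh^{1-\beta}$.*

The key lemma limits the length of a segment on which $D$ is small, if the segment passes close to a point where $D$ is much larger.

**Lemma 3.3** *Let $|\theta|=1$, $\Delta>0$, $x=y+\Delta\theta\in\frac34B$ and $0<\sigma\le h/(4C_1)$. Suppose that $v\in\mathbb R^d$ and*

$$D(y\pm v)\le D(x)/P,\qquad D(x+\sigma\theta)\le PD(x).$$

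*Then $\sigma|v|\le Cqh(\Delta+\sigma)$.*

Applied at a maximum point of $D$, this improves Lemma 3.2 to the scale $h^2$.

**Lemma 3.4** *Let $1\le A\le q^3$, $1/16\le\rho<\rho_1\le\rho+A\tau$ and $|z|+\rho_1+\tau\le3/4$. Suppose that*

$$Pm(z,\rho)\le m(z,\rho_1),\qquad m(z,\rho_1+\tau)\le Pm(z,\rho_1).$$

*Then:*

*(a) $\tau\le CAq^2h^2$;*

*(b) every $v$ with $Pm(z\pm v,\rho)\le m(z,\rho_1)$ satisfies $|v|\le CAqh$.*

### 3.2 The exact order

**Proof of Theorem 3.1:** *Upper bound.* Take the mixture of Lemma 2.1, and let $L=C\Omega^2/\ln\Omega$ bound its exponents. Put $X=\Omega^re^L$ and

$$\Sigma(t)=\sum_{1\le i\le Xe^L}\phi\big(s(t-\ln(i/X))\big).$$

For $|t|\le L$, exactly $\lfloor Xe^t\rfloor$ of the thresholds $\ln(i/X)$ are at most $t$. The term whose threshold is nearest to $t$ differs from the corresponding step function by at most 1. If $s$ is large, all other terms together differ from theirs by at most 1, uniformly in $t$. Hence

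$$|\Sigma(t)-Xe^t|\le3\le3\Omega^{-r}Xe^t\qquad(|t|\le L).$$

Replace each $e^{\ell_p}$ by $\Sigma(\ell_p)/X$. By (2), we obtain a mixture of the form (1) with error $C\Omega^{-r}$ and at most $C\Omega^{d+r}e^{2L}$ units. This number is at most $n$ for $\Omega=c(\ln n\ln\ln n)^{1/2}$.

*Lower bound.* Let $g\in\mathcal G_n(M)$ satisfy (4). We claim that

$$\max D\le Cn\min D\tag{5}$$

on some ball of radius $1/8$ contained in $\frac34B$.

Suppose first that some $a_k\cdot x+b_k$ is non-negative at a point of $\frac12B$. It is then non-negative on such a ball, and there $\phi(0)\le D\le n$. Otherwise $|a_k|<-2b_k$ for every $k$, so on $\frac18B$ the $k$th argument lies between $\frac54b_k$ and $\frac34b_k$. By (F), each $\phi_k$ varies there by a bounded factor. This proves (5).

Let $z$ be the centre of this ball and put $R=1/16$. Cut $[R,2R]$ at the first points where $m(z,\cdot)$ reaches $P^jm(z,R)$, $j=1,2,\dots$. We obtain intervals of lengths $\tau_1,\dots,\tau_Y$. The function $m(z,\cdot)$ grows by the factor $P$ across each of them except the last, where it grows by at most $P$. By (5),

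$$Y\le1+q^{-1}\log_2(Cn).$$

The intervals with $\tau_j<R/(4Y)$ have total length at most $R/4$. So do those with $j\ge2$ and $\tau_j<\tau_{j-1}/4$. Also $\tau_1<R/4$ by Lemma 3.2. Hence some $j\ge2$ satisfies $\tau_j\ge R/(4Y)$ and $\tau_{j-1}\le4\tau_j$.

Apply Lemma 3.4(a) with $A=4$ and $\tau=\tau_j$, taking $[\rho,\rho_1]$ to be the $(j-1)$th interval. It gives $1/Y\le Cq^2h^2$, and therefore

$$\ln n\ge \frac{c}{h^2\ln(1/h)}.$$

This is false for $h=c'(\ln n\ln\ln n)^{-1/2}$ with a small constant $c'$. For that $h$, no $g\in\mathcal G_n(M)$ satisfies (4), and so $E_n\ge\varepsilon/2$. □

The threshold $(d+1)/2$ cannot be raised. The following statement combines Barron's sampling argument [1] with the Radon transform embedding of Mao, Siegel and Xu [11]. A proof is included in Appendix A.

**Proposition 3.1** *If $r>(d+1)/2$, $\phi$ is sigmoidal and $M\ge M_0(d,r)$, then $E_n\le Cn^{-1/2}$.*

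## 4 Approximation by Mixtures with Weibull Gates

A gate of type (W) can make one unit negligible relative to another, so (5) is no longer available. The same is true of a gate of type (F) once prior weights are allowed. In both cases the rate is polynomial, but one dimension is lost.

**Theorem 4.1** *If $\phi$ is of type (W) or (F) and $0<r<(d+1)/2$, then*

$$E_n\ge E_n^*\ge c\,n^{-r/(d+1)}(\ln n)^{-4r}.$$

*Conversely, let $0<r\le1$. Then $E_n\le Cn^{-r/(d+1)}$ for every gate of type (W), and $E_n^*\le Cn^{-r/(d+1)}$ for every sigmoidal gate.*

Section 3 needed one radius to which Lemma 3.4 applies. We now need many, and they are supplied by the following lemma, proved in Appendix B.

**Lemma 4.1** *Let $m$ be positive, continuous and non-decreasing on a closed interval $I$ of length $R$, and let $I_j=\{\rho\in I:2^j\le m(\rho)<2^{j+1}\}$. Let $Y,Q$ be positive integers and $T=\lceil\log_2 (8Y)\rceil$. Suppose that some $Y$ of the $I_j$ have total length at least $R/2$, and that every $I_j$ has length at most $R/(32TQ)$.*

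*Then there are $\tau\ge R/(4Y)$ and a subset of $I$ of measure at least $R/(16T)$, each point $\rho$ of which admits a $\rho_1$ with*

$$\rho<\rho_1\le\rho+32TQ\tau,\quad\rho_1+\tau\in I,\quad m(\rho_1)\ge2^{Q-1}m(\rho),\quad m(\rho_1+\tau)\le2m(\rho_1).$$

**Proof of Theorem 4.1:** *Upper bounds.* We imitate a decision list [18] that peels the ball by caps of width $h$ and depth $h^2$, the shape familiar from polytope approximation [4].

Let $\Theta$ be an $h$-net of the unit sphere with at most $Ch^{1-d}$ points. For $1\le j\le h^{-2}$, layer $j$ consists of the units $\varphi_j(\theta\cdot x-jh^2)$, $\theta\in\Theta$, with experts $f(jh^2\theta)$. Layer 0 is one constant unit of value $\varphi_0(h^2/2)$, with expert $f(0)$. There are $n\le Ch^{-(d+1)}$ units. We choose the profiles so that $\varphi_j(h^2/2)>0$ and

$$\varphi_i(1)\le\frac hn\varphi_j(h^2/2)\quad(i<j),\qquad \varphi_i(0)\le\frac hn\varphi_j(h^2/2)\quad(\text{all }i,j).\tag{6}$$

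For type (W), take $\varphi_j(t)=\phi(\eta_jt)$, choosing the $\eta_j>0$ successively smaller from the last layer down. For a sigmoidal gate with prior weights, take $\varphi_j(t)=(2n/h)^j\phi(s(t-h^2/4))$ with $s$ large.

Given $x\in B$, let $j_*=\max(0,\lfloor|x|/h^2\rfloor-1)$. Some $\theta\in\Theta$ has $\theta\cdot x\ge|x|-h^2/2$, so $D(x)\ge\varphi_{j_*}(h^2/2)$. By (6), the layers below $j_*$ and the units with non-positive argument together carry at most a fraction $h$ of $D(x)$. Any other unit of a layer $j\ge1$ has $\theta\cdot x>jh^2\ge j_*h^2$, and hence

$$|x-jh^2\theta|^2\le|x|^2-(jh^2)^2\le2(|x|-j_*h^2)\le4h^2.$$

The constant unit remains only if $j_*=0$, and then $|x|\le2h$. The error is therefore at most $(2h)^r+2h$, as required.

*Lower bound.* Let $g$ be a mixture with prior weights and at most $n\le h^{-(d+1)}$ units that satisfies (4). We prove that

$$n\ge c\,(q^4h)^{-(d+1)}.\tag{7}$$

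This is false for $h=c'n^{-1/(d+1)}(\ln n)^{-4}$ with a small constant $c'$, so the theorem follows.

*Step 1: convex cells.* Put $R=1/16$ and $Z=\frac18B\times[R,2R]$. The maximum of $\phi_k$ on the ball with centre $z$ and radius $\rho$ is

$$\psi_k(z,\rho)=\lambda_k\phi(u_k),\qquad u_k=a_k\cdot z+|a_k|\rho+b_k .$$

Give $(z,\rho)\in Z$ the label $(j,k)$, where $2^j\le\max_i\psi_i<2^{j+1}$ and $k$ is the least index with $\psi_k\ge2^j$. The points with a given label form a *cell*. Each cell is convex, being the intersection of $Z$ with open or closed half-spaces. On it,

$$2^j\le m<2n\cdot2^j.\tag{8}$$

Call $(z,\rho)$ *exceptional* if $|u_k|<|a_k|h/n$ for some $k$. For each $z$, the exceptional $\rho$ have measure at most $2h$.

The function $u_k$ varies over $Z$ by at most $|a_k|$. So at non-exceptional points, any two of its values of the same sign have ratio at most $1+n/h$. By (W) or (F), the non-zero values of $\psi_k$ at these points meet at most $Cq$ dyadic intervals. Consequently the non-exceptional points lie in at most $Cnq$ cells.

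*Step 2: many regular points.* Fix $z$ and apply Lemma 4.1 to $m(z,\cdot)$ with $Q=q+\lceil\log_2n\rceil+2$. By Step 1 and (8), we may take one value $Y\le Cnq^2$ for all $z$. Then $T\le Cq$ and $A=32TQ\le Cq^2$. The length condition follows from Lemma 3.2.

Call $(z,\rho)\in Z$ *regular* if there are $\tau\ge R/(4Y)$ and $\rho_1\in[\rho,\rho+A\tau]$ with $\rho_1+\tau\le2R$ and

$$m(z,\rho_1)\ge2nP\,m(z,\rho),\qquad m(z,\rho_1+\tau)\le2m(z,\rho_1).\tag{9}$$

The regular points form a compact set, and for each $z$ the regular $\rho$ have measure at least $c/q$. By Fubini's theorem we can fix $\rho$ so that

$$V=\{z:(z,\rho)\text{ is regular and not exceptional}\}$$

has volume $|V|\ge c/q$. The sections of the cells at this $\rho$ are disjoint convex sets $\Gamma\subset\frac18B$, and at most $Cnq$ of them meet $V$.

*Step 3: the sections are small.* Let $z\in V\cap\Gamma$. We use two consequences of Lemma 3.4.

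(i) If $z\pm v\in\Gamma$, then $Pm(z\pm v,\rho)\le m(z,\rho_1)$ by (8) and (9). Part (b) gives $|v|\le Cq^3h$.

(ii) Some $z'$ with $|z'-z|\le\rho_1-\rho$ has $m(z',\rho)\ge m(z,\rho_1)$, and $z'\notin\Gamma$ by (8) and (9). By part (a), $z$ is within $A\tau\le Cq^6h^2$ of the boundary of $\Gamma$.

For each $\Gamma$, choose $p,p'\in\Gamma$ with $|p-p'|\ge\frac12\operatorname{diam}\Gamma$, and put

$$\Gamma'=(1-\kappa)\Gamma+\kappa\,\frac{p+p'}2\subset\Gamma.$$

Since $|\Gamma\setminus\Gamma'|\le d\kappa|\Gamma|$, we can take $\kappa=c/q$ so that the sets $\Gamma'$ cover at least half of $V$. Every $z\in\Gamma'$ satisfies $z\pm\kappa(p-p')/2\in\Gamma$. So if $\Gamma'$ meets $V$, then (i) gives $\operatorname{diam}\Gamma\le Cq^4h$.

The points of a convex set within distance $t$ of its boundary have volume at most $t$ times its surface area. For these $\Gamma$, (ii) therefore gives $|V\cap\Gamma|\le C(q^4h)^{d-1}q^6h^2$. Summing over them,

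$$c/q\le Cnq\cdot q^{4d+2}h^{d+1},$$

which is (7). □

## 5 Discussion

Gates that are interchangeable in a feedforward network need not be interchangeable in a mixture. With bounded experts, replacing the logistic function by the arctangent makes the approximation of Lipschitz functions exponentially more expensive. Prior weights remove most of this cost, but leave the exponent $1/(d+1)$ in place of $1/d$.

For the class $W^r$, the results carry over to the weighted uniform norm of [9] on $\mathbb R^d$, with $w(x)=\prod_ie^{-|x_i|^\alpha}$. The lower bounds are unchanged, since $w\ge c$ on $B$. For an upper bound $\delta$ proved above, apply the same construction to $f(R\,\cdot)$ with $R=C(\ln(1/\delta))^{1/\alpha}$. In Theorems 2.1, 3.1 and 4.1 this multiplies the error by at most $CR^r$. The experts remain bounded by $M$, since the two small terms in (10) below gain only logarithmic factors. A negligible constant unit keeps $D$ positive everywhere, and outside $RB$ we have $w|f-g|\le(M+1)w\le C\delta$.

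Several questions remain open. For Weibull gates we have not closed the logarithmic gap, and we have no matching upper bound for $r>1$. For Fréchet gates the order at $r=(d+1)/2$ is not determined. Finally, our lower bounds concern the uniform norm, and we make no claim about $L_p$ for finite $p$.

## Appendix A

This appendix contains the proofs deferred from Sections 2 and 3.

**Proof of Lemma 2.1:** Put $r_1=\min(r,1)$, $\kappa=\frac{r_1}4\ln\Omega$ and $\Lambda=\Omega^2/\kappa$. Let

$$\gamma(x)=(\Lambda/\pi)^{d/2}e^{-\Lambda|x|^2},\qquad\hat\gamma(\xi)=e^{-|\xi|^2/(4\Lambda)}.$$

Fix a smooth, real, even function $\psi$, supported in $B$ and equal to 1 near the origin. Let $S$ and $U$ be the convolution operators with multipliers $\psi(\xi/\Omega)$ and $\psi(\xi/\Omega)/\hat\gamma(\xi)$.

The kernel of $S$ has integral 1 and vanishing higher moments, so $\|f-Sf\|_\infty\le C\Omega^{-r}$. The norm of $U$ on $L_\infty$ is the $L_1$ norm of the inverse Fourier transform of $\psi(\xi)e^{\kappa|\xi|^2/4}$. It is at most $C(1+\kappa)^{d+1}e^{\kappa/4}\le Ce^\kappa$.

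The function $u=Uf$ satisfies $u*\gamma=Sf$ and $u=Sf+U(f-f*\gamma)$. Hence, for large $\Omega$,

$$\|u\|_\infty\le1+C\Omega^{-r}+Ce^\kappa\Lambda^{-r_1/2}\le M.\tag{10}$$

The spectrum of $u$ lies in $\Omega B$, so $u$ is entire and $|u(p+iy)|\le Me^{\Omega|y|}$. Shifting the contour, we see that the Fourier transform of $p\mapsto u(p)\gamma(x-p)$ has modulus at most $M\exp(-(|\xi|-\Omega)^2/(4\Lambda))$ for $|\xi|\ge\Omega$. Let $h=2\pi/(A\Omega)$ with $A\ge2$. Poisson summation gives

$$\Big|h^d\sum_{p\in h\mathbb Z^d}u(p)\gamma(x-p)-Sf(x)\Big|\le M\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-A^2\kappa|k|^2/16}\le C\Omega^{-r},$$

if $A$ is a large constant. In the same way, $h^d\sum_p\gamma(x-p)=1+O(\Omega^{-r})$.

For $x\in B$, the terms with $|p|>2$ contribute $O(e^{-\Lambda/2})$ to both sums. Drop them, divide the first sum by the second, and cancel the common factor $e^{-\Lambda|x|^2}$. The lemma follows with $c_p=u(p)$ and $\ell_p(x)=\Lambda(2p\cdot x-|p|^2)$. □

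**Proof of Lemma 3.1:** The function $F(u)=\sum_{i=1}^d3^i\sin2\pi u_i$ vanishes on $\mathbb Z^d$. On a line $u+sv$, let $i$ be the largest index with $v_i\ne0$. The terms of frequency $|v_i|$ cannot cancel, since $3^i>\sum_{j<i}3^j$. So $F$ is constant on no line and, by analyticity, on no segment. By periodicity and compactness, its oscillation on unit segments is at least some $\omega>0$.

Let $b$ be smooth and supported in $\{|u|<1/2\}$, with $0\le b\le b(0)=1$. Put

$$G(u)=\frac5\omega F(u)+\sum_{\nu\in\mathbb Z^d}\chi(\nu)b(u-\nu).$$

Then $G(\nu)=\chi(\nu)$, and $G$ oscillates by at least 3 on unit segments. Its derivatives of each order are bounded independently of $\chi$. Take $f(x)=ch^rG(x/h)$ with $c$ small. □

For the next two proofs, write $\phi_k(x)=\int_0^\infty\mathbf 1[\phi_k(x)>t]\,dt$. Each set $\{\phi_k>t\}$ is an open half-space, the empty set or $\mathbb R^d$, and we call all of these half-spaces. Thus

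$$D(x)=\int\mathbf 1_H(x)\,d\mu(H),\qquad N(x)=\int c(H)\mathbf 1_H(x)\,d\mu(H),\qquad|c(H)|\le M,\tag{11}$$

where $\mu$ is a positive measure on the pairs $(k,t)$. A half-space that meets the convex hull of $x_1,\dots,x_s$ contains one of these points. Hence

$$\mu\{H:H\text{ meets }\operatorname{conv}(x_1,\dots,x_s)\}\le D(x_1)+\dots+D(x_s).\tag{12}$$

**Proof of Lemma 3.2:** Divide $[\rho,\rho+\tau]$ into $q$ equal parts. On one of them, say $[\rho',\rho'+\tau/q]$, the function $m(z,\cdot)$ at most doubles. Choose $x$ with $|x-z|\le\rho'$ and $D(x)=m(z,\rho')=:D_0$.

By (12) and Carathéodory's theorem, $x$ is not in the convex hull of the open set $\{D<D_0/(d+1)\}$. Separating $x$ from this hull, we find a half-ball with centre $x$ and radius $\tau/q$ on which

$$D_0/(d+1)\le D\le2D_0.$$

Suppose that $\tau/q\ge2\sqrt d\,Kh$. The half-ball then contains $hQ$ for some block $Q$. By (4), $\chi(\nu)g(h\nu)\ge\varepsilon/2$ for $\nu\in Q$. By (12), the half-spaces meeting $hQ$ have measure at most $2^{d+1}D_0$. From (11) and (3),

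$$\frac{\varepsilon K^dD_0}{2(d+1)}\le\sum_{\nu\in Q}\chi(\nu)N(h\nu)\le CMK^{(d-1)/2}D_0 .$$

So $h^rK^{(d+1)/2}\le C$, which is false for small $h$ by the choice of $\beta$. Hence $\tau<2\sqrt d\,qKh$. □

**Proof of Lemma 3.3:** Rescale $\mu$ so that $D(x)=1$. Put $T=\Delta+\sigma$, $l=|v|$ and $S=C_2qh$, where $C_2>4(C_1+1)$ is a fixed integer. We assume that

$$\sigma l\ge50\,ST\tag{13}$$

and derive a contradiction. Let

$$X(s,t)=y+sv/l+t\theta,\qquad\Pi=[0,S]\times[\Delta+\sigma/4,\ \Delta+3\sigma/4].$$

For small $h$ we have $X(\Pi)\subset B$. We identify each half-space with its preimage under $X$, so $v$ and $\theta$ need not be independent.

*The relevant half-spaces have small slope.* Discard the half-spaces that contain $y+v$ or $y-v$. Their measure is at most $2/P$. A remaining half-space has the form $\{\alpha_1s+\alpha_2t>\alpha_0\}$ with $|\alpha_1|l\le\alpha_0$. If it meets $\Pi$ or contains $x$, then $\alpha_2>0$, so that

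$$H=\{t>t_H+\kappa_Hs\},\qquad|\kappa_H|\le t_H/l.$$

By (13), $S/l\le\sigma/(4T)$. This has two consequences.

* If $H$ meets $\Pi$, then $t_H(1-\sigma/(4T))<T-\sigma/4$. Thus $t_H<T$, and $H$ contains $x+\sigma\theta$. These half-spaces therefore have total measure at most $P$, and slopes $|\kappa_H|\le T/l$.
* If $H$ contains $x$, then $t_H<\Delta$, and $H$ contains all of $\Pi$. These half-spaces have measure at least $1-2/P\ge1/2$.

*Averaging in $t$.* Let $\eta$ be the convolution of $2q+1$ uniform densities on intervals of length $\sigma/(4q+2)$, translated so that its support is $[\Delta+\sigma/4,\Delta+3\sigma/4]$. Put $\Phi(t)=\int_t^\infty\eta$. Placing one derivative on each of $2q$ factors gives $|\Phi^{(2q)}|\le(12q/\sigma)^{2q}$. For $0\le s\le S$ define

$$D_1(s)=\int\Phi(t_H+\kappa_Hs)\,d\mu,\qquad N_1(s)=\int c(H)\Phi(t_H+\kappa_Hs)\,d\mu,$$

where the integrals are over the remaining half-spaces that meet $\Pi$. Then $D_1\ge1/2$ and $|N_1|\le MD_1$.

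The quotient of $\int N(X(s,t))\eta(t)\,dt$ by $\int D(X(s,t))\eta(t)\,dt$ is an average of values of $g$ at points within $\sigma$ of $X(s,\Delta)$. By (4) and the gradient bound, it differs from $f(X(s,\Delta))$ by at most $3\varepsilon/4$. By (2), it differs from $N_1/D_1$ by at most $8M/P\le\varepsilon/8$.

*Counting oscillations.* Let $D_2$ and $N_2$ be the Taylor polynomials of degree $2q-1$ of $D_1$ and $N_1$ at 0. By (13), on $[0,S]$,

$$|D_1-D_2|\le\frac P{(2q)!}\Big(\frac{12qST}{\sigma l}\Big)^{2q}\le P\Big(\frac{6e}{50}\Big)^{2q}\le\frac1P .$$

Likewise $|N_1-N_2|\le M/P$. Hence $D_2\ge1/4$ and $|N_2/D_2-N_1/D_1|\le8M/P\le\varepsilon/8$. Altogether,

$$|N_2(s)/D_2(s)-f(X(s,\Delta))|\le\varepsilon\qquad(0\le s\le S).$$

By Lemma 3.1, $N_2/D_2$ oscillates by at least $\varepsilon$ on each interval of length $h$. Its total variation on $[0,S]$ is thus at least $C_2q\varepsilon$. On the other hand, it is bounded by $(C_1+1)\varepsilon$ and takes each value fewer than $2q$ times. Its total variation is therefore at most $4(C_1+1)q\varepsilon$, contrary to the choice of $C_2$. □

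**Proof of Lemma 3.4:** Choose $x$ with $|x-z|\le\rho_1$ and $D(x)=m(z,\rho_1)$. Then $|x-z|>\rho$. Put $\theta=(x-z)/|x-z|$ and $\sigma=\min(\tau,h/(4C_1))$, so that $D(x+\sigma\theta)\le PD(x)$. By Lemma 3.2,

$$q^2A\tau\le Cq^6h^{1-\beta}\to0\qquad(h\to0).\tag{14}$$

In particular $A\tau\le\rho$.

(a) Let $y=z+(\rho-A\tau)\theta$. Since $d\ge2$, we can choose $v\perp\theta$ with $|v|^2=\rho A\tau$. Then $|y\pm v-z|\le\rho$, so $D(y\pm v)\le D(x)/P$. Also $\Delta=|x-y|\le2A\tau$. Lemma 3.3 gives

$$\sigma\le Cqh\sqrt{A\tau}.$$

By (14) the right side is $o(h)$. Hence $\sigma=\tau$, and (a) follows.

(b) Apply Lemma 3.3 with $y=z+\rho\theta$, for which $0<\Delta\le A\tau$, and with $\sigma=\tau$. Its hypothesis holds because $D(y\pm v)\le m(z\pm v,\rho)$. □

**Proof of Proposition 3.1:** Multiply $f$ by a fixed smooth cutoff and mollify. Since $r>(d+1)/2$, we may then assume that $f$ is smooth and compactly supported, with $|f|\le1$ and $\int|\hat f(\xi)|^2|\xi|^{d+1}d\xi\le C$. Fourier inversion in polar coordinates gives

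$$f(x)=\int_{|\theta|=1}F_\theta(\theta\cdot x)\,d\theta,\qquad F_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat f(s\theta)|s|^{d-1}e^{ist}ds.$$

By Plancherel's theorem, $\int\|F'_\theta\|_2^2\,d\theta\le C$. So on $B$,

$$f(x)=f_0+\int\!\!\int_{-1}^1F'_\theta(t)\,\mathbf 1[\theta\cdot x>t]\,dt\,d\theta,\qquad V:=\int\!\!\int_{-1}^1|F_\theta'|\,dt\,d\theta\le C,$$

with a constant $|f_0|\le1+V$. We may assume $V>0$.

Draw $k=\lfloor n/2\rfloor$ independent points $(\theta_i,t_i)$ with density $|F'_\theta(t)|/V$, and let $\sigma_i$ be the sign of $F'_{\theta_i}(t_i)$. On a class of sets of finite VC dimension, the expected uniform deviation of an empirical measure is $O(k^{-1/2})$ [3]. Hence, for some sample, $f$ is within $Ck^{-1/2}$ of

$$f_0+\frac Vk\sum_i\sigma_i\mathbf 1[\theta_i\cdot x>t_i]$$

on $B$, and no $d+1$ of the hyperplanes $\theta_i\cdot x=t_i$ have a common point. By compactness, no point of $B$ is within some fixed positive distance of more than $d$ of them.

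Give the unit $\phi(s(\theta_i\cdot x-t_i))$ the expert $f_0+V\sigma_i$, and the unit $\phi(-s(\theta_i\cdot x-t_i))$ the expert $f_0$. For large $s$, (2) shows that this mixture differs from the displayed function by at most $2M(2d+1)/k$ on $B$. □

## Appendix B

**Proof of Lemma 4.1:** Among the $Y$ given intervals, those shorter than $R/(4Y)$ have total length at most $R/4$. The lengths of the others fall into at most $T$ dyadic classes. So for some $\tau\ge R/(4Y)$, the intervals with lengths in $[\tau,2\tau)$ have total length at least $R/(4T)$.

Call these intervals $J_1,\dots,J_S$, with left endpoints $s_1<\dots<s_S$. Since $\tau\le R/(32TQ)$,

$$S\ge\frac R{8T\tau}\ge4Q.$$

We have $\sum_{i\le S-Q}(s_{i+Q}-s_i)\le QR$, so at most $S/4$ terms of this sum exceed $4QR/S$. Hence at least $S/2$ indices $i\le S-Q$ satisfy

$$s_{i+Q}-s_i\le4QR/S\le32TQ\tau .$$

For such an $i$ and $\rho\in J_i$, take $\rho_1=s_{i+Q}$. If $J_i=I_j$, then $m(\rho)<2^{j+1}$ and $m(\rho_1)\ge2^{j+Q}$. Since $[\rho_1,\rho_1+\tau]$ lies in the closure of $J_{i+Q}$, we also have $m(\rho_1+\tau)\le2m(\rho_1)$. These intervals $J_i$ have total length at least $S\tau/2\ge R/(16T)$. □
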